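# THE D.C. ALGORITHM WITHOUT STRONG CONVEXITY: RATES FOR TAME DATA AND THE CHOICE OF SUBGRADIENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We strengthen the basic convergence theorem of Pham Dinh and Le Thi for the d.c. algorithm (DCA) applied to $g-h$. Neither convex component is assumed strongly convex or differentiable. Let $\delta_k$ be the decrease of the objective at iteration $k$. If the primal and dual iterates are bounded and the primal-dual objective has the Kurdyka–Łojasiewicz property, then $\sum\sqrt{\delta_k}<\infty$ and the values converge at the rate $o(1/k)$. If, moreover, $g+h$ is more convex than some strictly convex function with locally Lipschitz gradient, the whole primal sequence converges. For semialgebraic components and bounded iterates, the least criticality gap in $N$ iterations is $O(1/N^2)$, against the general bound $O(1/N)$. The constant depends only on the diameters of the two sequences and the format of the data, and it is necessarily exponential in the number of variables. Finally, if $h$ is finite and $g+h$ is strictly convex, a random choice among the exact subgradients almost surely makes every cluster point of a bounded run Clarke stationary.

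**Key words.** d.c. programming, DCA, Kurdyka–Łojasiewicz property, semialgebraic data, iteration complexity, Clarke stationarity.

## 1. Introduction

Many nonconvex and nonsmooth problems are treated through the pair of d.c. programs

$$\text{(P)}\qquad \alpha=\inf\{f(x):=g(x)-h(x):\ x\in\mathbb R^n\},$$

$$\text{(D)}\qquad \alpha=\inf\{h^*(y)-g^*(y):\ y\in\mathbb R^n\},$$

where $g,h$ are proper, lower semicontinuous and convex, and $\alpha$ is finite. DCA alternates between them by taking $y^k\in\partial h(x^k)$ and $x^{k+1}\in\partial g^*(y^k)$. Its basic convergence theorem is due to Pham Dinh and Le Thi [23, Theorem 3]. It shows that the decreases $\delta_k=f(x^k)-f(x^{k+1})$ are nonnegative and summable, that the gaps

$$\gamma_k=g(x^k)+g^*(y^k)-\langle x^k,y^k\rangle$$

tend to zero, and that cluster points are critical when both sequences are bounded. Later work has refined it along three lines.

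(i) *The Łojasiewicz approach.* Le Thi, Huynh and Pham Dinh [17] proved convergence of bounded sequences, with rates, for subanalytic objectives. They need one strongly convex component and one component with locally Lipschitz gradient; see also Niu [20]. Banert and Boţ [4] and Liu, Pong and Takeda [19] removed the differentiability assumption for proximal variants, by imposing the Kurdyka–Łojasiewicz (KL) property on a primal-dual function. These results rest on an inequality of the type $\delta_k\ge c\|x^{k+1}-x^k\|^2$, supplied by strong convexity or a proximal term.

(ii) *The worst-case approach.* For general components the known estimate is $\min_{k\le N}\gamma_k=O(1/N)$ ([1], [26]). With a smooth component, the same order is tight for the squared gradient residual ([1], [13], [24]). For the gradient method on smooth definable functions, Josz [15] obtained a better order from a uniform length bound.

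(iii) *Stronger notions of stationarity.* Criticality depends on the decomposition of $f$. Directional stationary points are reached by the methods of [22], [12], [18], [21]. These change the iteration, by linearizing at perturbed points or by using minorants that are not active at $x^k$. The bundle method of [14] reaches Clarke stationary points through an escape procedure.

We leave the iteration unchanged, assume neither strong convexity nor differentiability, and advance each line.

- For bounded sequences under the KL property, $\sum\sqrt{\delta_k}<\infty$ and the values converge at the rate $o(1/k)$. The whole sequence $\{x^k\}$ converges if, in addition, $g+h-\psi$ is convex for some strictly convex $\psi$ with locally Lipschitz gradient (Theorem 1). Strong convexity is the case of a quadratic $\psi$.
- For semialgebraic components, $\min_{1\le k\le N}\gamma_k\le C^2R_xR_y/N^2$. Here $R_x,R_y$ are the diameters of the primal and dual iterates up to index $N+1$, and $C$ does not depend on the coefficients of the data (Theorem 2).
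- For finite $h$, and with no KL assumption, a random rule for selecting $y^k$ in $\partial h(x^k)$ almost surely gives Clarke stationary cluster points on bounded runs with vanishing steps (Theorem 3).

To our knowledge these statements are new. The first two come from evaluating the KL inequality at an auxiliary proximal point which DCA never computes.

Section 2 collects the tools. Sections 3, 4 and 5 contain the three theorems. Section 6 gives applications, and examples showing the limits of each result.

## 2. Duality, tameness and stationarity for d.c. programs

Let $X=\mathbb R^n$ be identified with its dual $Y$, and let $\Gamma_0(X)$ be the set of proper lower semicontinuous convex functions on $X$. Throughout, $g,h\in\Gamma_0(X)$, the value $\alpha$ is finite, and $+\infty-(+\infty)=+\infty$. The modulus of strong convexity of $g$ is $\rho(g)$.

We write $\mathcal S(X)$ for the class of finite convex functions with locally Lipschitz gradient. For $\psi\in\mathcal S(X)$, a function $\sigma$ is *more convex than* $\psi$, written $\sigma\succ\psi$, if $\sigma-\psi$ is convex (cf. [23, Section 6]).

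### 2.1. Two auxiliary functions

The primal-dual objective is

$$\Phi(x,y)=g(x)+h^*(y)-\langle x,y\rangle .$$

Its infimum in $y$ is $f(x)$, and its infimum in $x$ is $(h^*-g^*)(y)$. Since $\Phi$ is a convex function plus a smooth one, its usual subdifferentials all equal

$$\partial\Phi(x,y)=(\partial g(x)-y)\times(\partial h^*(y)-x).\tag{1}$$

Let $g_1(z)=\min_u\{g(u)+\frac12\|z-u\|^2\}$ be the Moreau–Yosida regularization of $g$, with minimizer $\operatorname{prox}_g z$. As in [23, Section 5.2] and [25], we consider

$$F=g_1-h_1 .$$

This function is of class $C^1$, and $\nabla F=\operatorname{prox}_h-\operatorname{prox}_g$.

### 2.2. The KL property

The function $\Phi$ has the *KL property* at $w^*\in\operatorname{dom}\partial\Phi$ if

$$\varphi'(\Phi(w)-\Phi(w^*))\operatorname{dist}(0,\partial\Phi(w))\ge1\tag{2}$$

for all $w$ near $w^*$ with $0<\Phi(w)-\Phi(w^*)<\eta$. Here $\eta>0$, and $\varphi:[0,\eta[\to\mathbb R_+$ is continuous and concave, vanishes at $0$, and is $C^1$ on $]0,\eta[$ with $\varphi'>0$. The property holds *with exponent* $\theta\in[0,1[$ if $\varphi(t)=ct^{1-\theta}$ can be used.

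"Definable" means definable in one fixed o-minimal expansion of the real field [10]; semialgebraic functions are the basic example. We use two known facts.

(a) A proper lower semicontinuous definable function has the KL property, with some exponent if it is semialgebraic ([16], [6], [3]). This applies to $\Phi$ when $g$ and $h$ are definable.

(b) Let $\Phi$ be constant on a compact set $\Omega$ and have the KL property at each point of $\Omega$. Then (2) holds with a single pair $(\varphi,\eta)$ on a neighbourhood of $\Omega$ [7, Lemma 6]. A common exponent is preserved, as a finite covering shows.

### 2.3. Stationarity

A point $x$ is *critical* if $\partial g(x)\cap\partial h(x)\ne\emptyset$. Suppose that $h$ is finite. A point $x\in\operatorname{dom}g$ is *Clarke stationary* if $f^\uparrow(x;v)\ge0$ for all $v$, where

$$f^\uparrow(x;v)=\sup_{\eta>0}\ \limsup_{\substack{x'\to x,\ f(x')\to f(x)\\ t\downarrow0}}\ \inf_{\|v'-v\|\le\eta}\frac{f(x'+tv')-f(x')}{t}$$

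is the Clarke–Rockafellar derivative. It is *limiting stationary* if $0$ is a limit of Fréchet subgradients of $f$ at points $x'\to x$ with $f(x')\to f(x)$.

Limiting stationarity implies Clarke stationarity, which implies criticality. Of the three, only criticality depends on the decomposition.

## 3. DCA for general d.c. programs

### 3.1. Description of DCA

We call $\{x^k\},\{y^k\}$ *DCA sequences* if $x^0\in\operatorname{dom}g$ and

$$y^k\in\partial h(x^k),\qquad x^{k+1}\in\partial g^*(y^k)\qquad(k\ge0).$$

This is the simplified DCA of [23]. Until Section 5 the selections are arbitrary. The Fenchel equalities give

$$f(x^k)=\Phi(x^k,y^k)\ \ge\ \Phi(x^{k+1},y^k)=(h^*-g^*)(y^k)\ \ge\ f(x^{k+1}).\tag{3}$$

So the primal and dual values decrease to a common limit $\beta\ge\alpha$. Moreover,

$$\delta_k=\big[g(x^k)-g(x^{k+1})-\langle y^k,x^k-x^{k+1}\rangle\big]+\big[h(x^{k+1})-h(x^k)-\langle y^k,x^{k+1}-x^k\rangle\big].\tag{4}$$

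Both brackets are nonnegative and the first equals $\gamma_k$. Hence $0\le\gamma_k\le\delta_k$. The gap measures criticality, since $y^k\in\partial_{\gamma_k}g(x^k)\cap\partial h(x^k)$.

### 3.2. Convergence of DCA without strong convexity

**Theorem 1.** *Let $\{x^k\},\{y^k\}$ be bounded DCA sequences. Assume that $\Phi$ has the KL property at every cluster point of $\{(x^k,y^k)\}$, which holds if $g$ and $h$ are definable. Then:*

(i) *$\sum_k\sqrt{\delta_k}<\infty$. In particular, $\min_{k\le N}\gamma_k=o(1/N^2)$.*

(ii) *$f(x^k)-\beta=o(1/k)$. If the KL property holds at these points with exponent $\theta$, then $f(x^k)-\beta$ tends to zero at least linearly for $\theta\le1/2$, and is $O(k^{-1/(2\theta-1)})$ for $\theta>1/2$.*

(iii) *If $g+h\succ\psi$ with $\psi\in\mathcal S(X)$, then*

$$\sum_k\|\nabla\psi(x^{k+1})-\nabla\psi(x^k)\|<\infty .$$

*If $\psi$ is also strictly convex, the whole sequence $\{x^k\}$ converges to a critical point of $g-h$.*

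(iv) *Dually, if $g^*+h^*\succ\psi$ with $\psi\in\mathcal S(Y)$, then $\sum_k\|\nabla\psi(y^{k+1})-\nabla\psi(y^k)\|<\infty$. If $\psi$ is also strictly convex, $\{y^k\}$ converges to a critical point of $h^*-g^*$.*

The usual argument takes the subgradient $(0,x^k-x^{k+1})$ of $\Phi$ at $(x^{k+1},y^k)$. Without strong convexity, $\delta_k$ does not control its norm. We work instead with

$$z^k=x^k+y^k,\qquad u^k=\operatorname{prox}_g z^k,\qquad r^k=x^k-u^k .$$

**Proposition 1.** *For any DCA sequences and every $k$:*

(i) $f(x^{k+1})\le\Phi(u^k,y^k)\le f(x^k)-\|r^k\|^2$*, and so* $\|r^k\|^2\le\delta_k$*;*

(ii) $(r^k,r^k)\in\partial\Phi(u^k,y^k)$*;*

(iii) $f(x^{k+1})\le F(z^k)\le f(x^k)$ *and* $\nabla F(z^k)=r^k$.

*Proof.* By the definition of $u^k$ we have $y^k+r^k\in\partial g(u^k)$. Together with $x^k\in\partial h^*(y^k)$ and (1), this gives (ii). It also gives

$$\Phi(x^k,y^k)-\Phi(u^k,y^k)=g(x^k)-g(u^k)-\langle y^k,r^k\rangle\ge\|r^k\|^2 .$$

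Since $x^{k+1}$ minimizes $\Phi(\cdot,y^k)$, (i) follows from (3).

Finally, $y^k\in\partial h(x^k)$ means that $\operatorname{prox}_h z^k=x^k$. Hence $\nabla F(z^k)=r^k$ and

$$F(z^k)=g(u^k)+\tfrac12\|y^k+r^k\|^2-h(x^k)-\tfrac12\|y^k\|^2=\Phi(u^k,y^k)+\tfrac12\|r^k\|^2 .$$

Now (iii) follows from (i). □

The following consequence is essentially [23, Theorem 3(iv)].

**Corollary 1.** *Every cluster point $(x^*,y^*)$ of $\{(x^k,y^k)\}$ satisfies $y^*\in\partial g(x^*)\cap\partial h(x^*)$ and $\Phi(x^*,y^*)=f(x^*)=\beta$.*

*Proof.* Since $r^k\to0$, we may pass to the limit along a subsequence in $y^k+r^k\in\partial g(u^k)$ and $x^k\in\partial h^*(y^k)$. A function of $\Gamma_0$ is continuous along convergent sequences in the graph of its subdifferential. So $\Phi(u^k,y^k)\to\Phi(x^*,y^*)=f(x^*)$ along the subsequence. By Proposition 1(i), this limit is $\beta$. □

For a convex function $\sigma$ and $x,x'\in\operatorname{dom}\sigma$, put

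$$J_\sigma(x,x')=\sigma(x)+\sigma(x')-2\sigma\Big(\frac{x+x'}2\Big)\ge0 .$$

**Lemma 1.** *Let $\psi\in\mathcal S(X)$ and let $B$ be a ball. There is $L>0$ such that $\|\nabla\psi(x)-\nabla\psi(x')\|^2\le4LJ_\psi(x,x')$ for all $x,x'\in B$.*

*Proof.* Let $L>0$ be a Lipschitz constant of $\nabla\psi$ on the concentric ball $B'$ of triple radius. Put $\bar x=(x+x')/2$ and

$$\Delta(u)=\psi(u)-\psi(\bar x)-\langle\nabla\psi(\bar x),u-\bar x\rangle\ge0 .$$

Since $\|\nabla\Delta(x)\|\le L\|x-\bar x\|$, the point $x-\nabla\Delta(x)/L$ lies in $B'$. Therefore

$$0\le\Delta\big(x-\nabla\Delta(x)/L\big)\le\Delta(x)-\|\nabla\Delta(x)\|^2/(2L).$$

The same holds at $x'$. Consequently

$$J_\psi(x,x')=\Delta(x)+\Delta(x')\ge\frac{\|\nabla\Delta(x)\|^2+\|\nabla\Delta(x')\|^2}{2L}\ge\frac{\|\nabla\psi(x)-\nabla\psi(x')\|^2}{4L}.\qquad\square$$

*Proof of Theorem 1.* Put $e_k=f(x^k)-\beta$ and $a_k=\sqrt{\delta_k}$. If some $e_k$ vanishes, (i) and (ii) are trivial. In proving them we thus assume $e_k>0$ for all $k$.

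The cluster set $\Omega$ of $\{(x^k,y^k)\}$ is compact, and $\Phi=\beta$ on it by Corollary 1. By Proposition 1(i), the distance from $(u^k,y^k)$ to $\Omega$ tends to zero, and

$$0<e_{k+1}\le\Phi(u^k,y^k)-\beta\le e_k\to0 .$$

We apply the uniform form of (2) at $(u^k,y^k)$. Since $\varphi'$ is nonincreasing, Proposition 1(i) and (ii) yield, for $k\ge k_0$ with $k_0$ large,

$$\sqrt2\,\varphi'(e_{k+1})\,a_k\ge1 .\tag{5}$$

(i) By (5), $a_k>0$ for $k\ge k_0$. Concavity of $\varphi$ then gives

$$\sqrt2\,\big(\varphi(e_{k+1})-\varphi(e_{k+2})\big)\ge\sqrt2\,\varphi'(e_{k+1})\,a_{k+1}^2\ge\frac{a_{k+1}^2}{a_k}\ge2a_{k+1}-a_k .$$

Summing, we get $\sum_{k>k_0}a_k\le a_{k_0}+\sqrt2\,\varphi(e_{k_0+1})$. Hence

$$\min_{k\le N}\sqrt{\gamma_k}\le\frac2N\sum_{k\ge N/2}a_k=o(1/N).$$

(ii) Concavity gives $t\varphi'(t)\le\varphi(t)$, so (5) implies $\delta_k\ge e_{k+1}^2/(2\varphi(e_{k+1})^2)$. Distinguishing the cases $e_k\le2e_{k+1}$ and $e_k>2e_{k+1}$, we obtain

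$$\frac1{e_{k+1}}-\frac1{e_k}\ge\min\Big\{\frac1{4\varphi(e_{k+1})^2},\ \frac1{2e_{k+1}}\Big\}\to+\infty .$$

Thus $ke_k\to0$.

With exponent $\theta$, (5) reads $e_{k+1}^{2\theta}\le C(e_k-e_{k+1})$. If $\theta\le1/2$, then $e_{k+1}\le\frac C{1+C}e_k$ for large $k$. If $s=2\theta-1>0$, the same two cases give

$$e_{k+1}^{-s}-e_k^{-s}\ge\min\{s4^{-\theta}/C,\ (1-2^{-s})e_0^{-s}\}>0 ,$$

whence $e_k=O(k^{-1/s})$.

(iii) Let $\bar x=(x^k+x^{k+1})/2$. The subgradient inequalities

$$g(\bar x)\ge g(x^{k+1})+\langle y^k,\bar x-x^{k+1}\rangle,\qquad h(\bar x)\ge h(x^k)+\langle y^k,\bar x-x^k\rangle$$

show that the brackets in (4) are at least $J_g(x^k,x^{k+1})$ and $J_h(x^k,x^{k+1})$, respectively. Since $g+h-\psi$ is convex, Lemma 1 gives

$$\delta_k\ge J_{g+h}(x^k,x^{k+1})\ge J_\psi(x^k,x^{k+1})\ge\frac1{4L}\|\nabla\psi(x^{k+1})-\nabla\psi(x^k)\|^2 .$$

The first assertion follows from (i). In particular, $\nabla\psi$ takes the same value at all cluster points of $\{x^k\}$. If $\psi$ is strictly convex, $\nabla\psi$ is injective, so there is only one cluster point. It is critical by Corollary 1.

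(iv) The sequences $\{y^k\},\{x^{k+1}\}$ are DCA sequences for (D). By (3), their $k$-th decrease is at most $\delta_k+\delta_{k+1}$. The proof of (iii) therefore applies to them. □

**Comments on Theorem 1.**

(i) The bound on $\|r^k\|$ is a Brøndsted–Rockafellar type inequality, in the form given by Carlier [8]. Passing to a nearby, nearly stationary point is an idea used in [11], and the summation after (5) is the standard one of [2]. The new observation is that the value at $(u^k,y^k)$ lies between two consecutive DCA values. This makes (5) available with no modulus of convexity.

(ii) Statements (i), (iii), (iv) and the rate $o(1/k)$ also hold for bounded sequences when $g$ and $h$ are subanalytic. Indeed, for large $M$ the set $K=\{\|x\|\le M,\ g\le M,\ h\le M\}$ contains all $x^k$. The same sequences are DCA sequences for $g+\chi_K$ and $h+\chi_K$, where $\chi_K$ is the indicator function. These functions are globally subanalytic, hence definable. Parts (iii) and (iv) use the KL property only through (i).

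(iii) Convergence of $\{x^k\}$ needs some hypothesis beyond definability. For $g=h=\chi_{[0,1]}$ and $y^k=0$, any sequence in $[0,1]$ is admissible. We make no claim of convergence when $g+h$ is merely strictly convex.

## 4. Semialgebraic d.c. programs and uniform complexity of DCA

### 4.1. Format of a semialgebraic component

For $g\in\Gamma_0(X)$ let

$$\Lambda(g)=\{(x,y,a):\ y\in\partial g(x),\ a=g(x)\}\subset\mathbb R^{2n+1}.$$

The *total degree* of a formula built from polynomial sign conditions is the sum of the degrees of the distinct polynomials in it. Let $m\ge2n+1$ and $D\ge2$. We say that $g$ has *format* $(m,D)$ if $\Lambda(g)$ is the coordinate projection of a subset of $\mathbb R^m$ given by a quantifier-free formula of total degree at most $D$.

Every semialgebraic $g$ has a format, by the Tarski–Seidenberg theorem. For example, take a convex polynomial of degree $d\ge2$, restricted to a polyhedron given by $s$ inequalities. Introducing multipliers shows that it has format $(2n+1+s,\ 3d+2s)$.

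We use two special cases of effective quantifier elimination [5, Theorem 14.16]. Consider a formula of total degree $T\ge2$.

(Q1) If it has four free variables and a single block of $l\ge1$ existential quantifiers, it is equivalent to a quantifier-free formula of total degree $T^{O(l)}$.

(Q2) If it has a fixed number of variables in all, it is equivalent to a quantifier-free formula of total degree $T^{O(1)}$.

### 4.2. The uniform estimate

**Theorem 2.** *Let $g$ and $h$ be definable. There is a constant $C$, depending only on $g$ and $h$, such that for all DCA sequences and all integers $0\le p<q$,*

$$\sum_{p<k<q}\sqrt{\delta_k}\le C\sqrt{R_xR_y},\tag{6}$$

*where $R_x=\operatorname{diam}\{x^p,\dots,x^q\}$ and $R_y=\operatorname{diam}\{y^p,\dots,y^q\}$. In particular, with $p=0$ and $q=N+1$,*

$$\min_{1\le k\le N}\gamma_k\le\min_{1\le k\le N}\delta_k\le\frac{C^2R_xR_y}{N^2}.\tag{7}$$

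*If $g$ and $h$ are semialgebraic of format $(m,D)$, one may take $C=D^{cm}$ with an absolute constant $c$.*

The proof combines Proposition 1(iii) with the talweg method of Kurdyka [16] and D'Acunto and Kurdyka [9], applied to $F$. Let $B=\{z:\|z\|\le2\}$. On the compact interval $I=F(B)$ define

$$\mu(t)=\min\{\|\nabla F(z)\|:\ z\in B,\ F(z)=t\}.$$

**Proposition 2.** *Let $g$ and $h$ be definable. There is a finite set $Z\subset I$, containing the endpoints of $I$, such that $\mu$ is monotone on each component of $I\setminus Z$ and*

$$\int_I\frac{dt}{\mu(t)}\le4n\,|Z| .$$

*The cardinality $|Z|$ is bounded when $(g,h)$ ranges over a definable family. It is at most $D^{O(m)}$ when $g$ and $h$ have format $(m,D)$.*

*Proof.* Let $M(t)$ be the compact set of points at which $\mu(t)$ is attained. Its support function is differentiable almost everywhere, so $\langle b,\cdot\rangle$ has a unique minimizer on $M(t)$ for almost every $b$. By Fubini's theorem we can fix $b$ for which uniqueness holds at almost every $t$. By definability it then holds outside a finite set.

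For $i=1,\dots,n$ consider the compact set

$$E_i=\big\{\big(F(z),\ \|\nabla F(z)\|^2,\ \langle b,z\rangle,\ z_i\big):\ z\in B\big\}\subset\mathbb R^4 .$$

Among its points with first coordinate $t$, take the lexicographically smallest. Its second coordinate is $\mu(t)^2$. Call its fourth coordinate $\zeta_i(t)\in[-2,2]$. Then $\zeta(t)=(\zeta_1(t),\dots,\zeta_n(t))$ belongs to $M(t)$ for all but finitely many $t$.

Call $t$ *regular for $i$* if it lies in an open subinterval of $I$ on which each of $\mu^2$ and $\zeta_i$ is continuous, and either constant or strictly monotone. Let $Z_i$ be the set of the other points of $I$. It is finite by the monotonicity theorem [10, Chapter 3].

Put $Z=\bigcup_iZ_i$. On each component of $I\setminus Z$, the function $\mu$ and all the $\zeta_i$ are monotone. Hence $\int_I|\zeta_i'|\le4|Z|$. Differentiating $F(\zeta(t))=t$ gives $1\le\mu(t)\|\zeta'(t)\|$ almost everywhere. This proves the integral bound.

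If $(g,h)$ ranges over a definable family, so do the finite sets $Z_i$, with $b$ as a further parameter. Their cardinalities are bounded by uniform finiteness [10, Chapter 3].

Now let $g$ and $h$ have format $(m,D)$. A point $s\in\mathbb R^4$ lies in $E_i$ exactly when there are $(u,y',a')\in\Lambda(g)$ and $(x,y,a)\in\Lambda(h)$ with

$$\|u+y'-x-y\|^2=0,\qquad\|x+y\|^2\le4,$$

$$s=\Big(a'+\tfrac12\|y'\|^2-a-\tfrac12\|y\|^2,\ \|x-u\|^2,\ \langle b,x+y\rangle,\ x_i+y_i\Big).$$

This is an existential formula with $2m$ quantified variables and total degree at most $2D+12$. By (Q1), $E_i$ has a quantifier-free description of total degree $D^{O(m)}$.

The set $Z_i$ is defined from $E_i$ by a fixed first-order formula, which does not involve $n$, $m$ or $D$. By (Q2), it too has a description of total degree $D^{O(m)}$. Since $Z_i$ is finite, each of its points is a root of a nonzero polynomial in that description. Hence $|Z|\le nD^{O(m)}=D^{O(m)}$. □

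*Proof of Theorem 2.* For $p<k<q$, the inclusions $y^{k-1}\in\partial g(x^k)$ and $y^{k+1}\in\partial h(x^{k+1})$ give

$$\delta_k\le\langle x^k-x^{k+1},\,y^{k-1}-y^{k+1}\rangle\le R_xR_y .$$

So we may assume $R_xR_y>0$. Replace $g$ by

$$x\mapsto\frac{g(x^p+R_xx)-R_x\langle y^p,x\rangle}{R_xR_y},$$

and $h$ likewise. The iterates become $(x^k-x^p)/R_x$ and $(y^k-y^p)/R_y$, and $\delta_k$ is divided by $R_xR_y$. The new pairs $(g,h)$ form a definable family. They keep the same format, because $\Lambda(g)$ and $\Lambda(h)$ undergo an invertible affine map.

We may thus assume that $z^k\in B$ and $\delta_k\le1$ for $p<k<q$. It suffices to prove

$$\sum_{p<k<q}\sqrt{\delta_k}\le4(n+1)|Z| .\tag{8}$$

Discard the indices with $\delta_k=0$. The remaining intervals $I_k=[f(x^{k+1}),f(x^k)]$ have disjoint interiors. By Proposition 1, $I_k$ contains the point $\tau_k=F(z^k)\in I$, and

$$\mu(\tau_k)\le\sqrt{\delta_k}.$$

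At most $2|Z|$ of these intervals meet $Z$, and they contribute at most $2|Z|$ to (8). Each of the others lies in a component $W$ of $I\setminus Z$.

Fix $W$. List the intervals it contains as $I_{k_1},\dots,I_{k_l}$, in a direction along which $\mu$ is nonincreasing, and put $A_j=\sqrt{\delta_{k_j}}$. On $I_{k_{j+1}}$ we have $\mu\le\mu(\tau_{k_j})\le A_j$. Therefore

$$\int_{I_{k_{j+1}}}\frac{dt}{\mu(t)}\ge\frac{A_{j+1}^2}{A_j}\ge2A_{j+1}-A_j .$$

Summing over $j<l$ and using $A_1\le1$ gives $\sum_jA_j\le2+\int_Wdt/\mu$. There are fewer than $|Z|$ components, so Proposition 2 yields (8). □

**Remark 1.** Estimate (6) holds on every finite stretch of a run, whether or not the run is bounded. It involves no Lipschitz constant, modulus of convexity or KL constant. It does not conflict with the tight examples of [1] and [13]. In the first the number of polynomial pieces grows with $N$, and in the second it is infinite.

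## 5. Choice of subgradients in DCA and Clarke stationarity

In this section $h$ is finite, and no KL property is assumed. Given vectors $\xi^k\in X$, we select

$$y^k\in\operatorname{argmax}\{\langle y,\xi^k\rangle:\ y\in\partial h(x^k)\}.\tag{9}$$

For a finite maximum of smooth convex functions, one may take an active gradient having the largest inner product with $\xi^k$.

Call $\{\xi^k\}$ *sweeping* if, for every nonempty open set $V$ and every integer $M$, there are infinitely many $k$ with $\xi^k,\dots,\xi^{k+M}\in V$. For instance, repeat the $j$-th term of a dense sequence $j$ times.

**Theorem 3.** *Let $h$ be finite, and let DCA use the rule (9).*

(i) *Let the $\xi^k$ be independent standard Gaussian vectors, and let $x^k$ be a Borel function of $\xi^0,\dots,\xi^{k-1}$. Then almost surely the following holds: if $\{x^k\}$ is bounded and $x^{k+1}-x^k\to0$, every cluster point of $\{x^k\}$ is Clarke stationary.*

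(ii) *If $\{\xi^k\}$ is sweeping and $\{x^k\}$ converges, its limit is Clarke stationary.*

(iii) *If $g+h$ is strictly convex on $\operatorname{dom}g$ and $\{x^k\}$ is bounded, then $x^{k+1}-x^k\to0$.*

The reason is that, near a nonstationary point, suitable vectors $\xi^k$ make the dual sequence drift.

**Proposition 3.** *Let $h$ be finite, let (9) hold, and let $\{x^k\}$ be bounded. Let $x^*$ be a cluster point which is not Clarke stationary. Then there are $v\in X$ and $\kappa,\eta,\varepsilon>0$ such that, for all large $k$,*

$$\|x^k-x^*\|<\varepsilon\ \text{ and }\ \|\xi^k-v\|<\eta\quad\Longrightarrow\quad\langle y^k-y^{k-1},v\rangle\ge\kappa .$$

*Proof.* Choose $v$ and $\kappa>0$ with $f^\uparrow(x^*;v)<-2\kappa$. Let $G>0$ be a Lipschitz constant of $h$ on an open ball containing all $x^k$. Then $\|y^k\|\le G$, and Corollary 1 gives $f(x^k)\to f(x^*)$. Put $\eta=\kappa/(4G)$.

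By the definition of $f^\uparrow$, there is $\varepsilon>0$ with the following property. For large $k$ with $\|x^k-x^*\|<\varepsilon$, and for each small $t>0$, some $v'$ with $\|v'-v\|\le\eta$ satisfies

$$f(x^k+tv')-f(x^k)\le-2\kappa t .$$

Suppose also that $\|\xi^k-v\|<\eta$. Since $y^{k-1}\in\partial g(x^k)$, for small $t$ we have

$$g(x^k+tv')-g(x^k)\ge t\langle y^{k-1},v\rangle-tG\eta,$$

$$h(x^k+tv')-h(x^k)\le h(x^k+t\xi^k)-h(x^k)+2tG\eta .$$

By (9), $h'(x^k;\xi^k)=\langle y^k,\xi^k\rangle\le\langle y^k,v\rangle+G\eta$. Subtracting, dividing by $t$ and letting $t\downarrow0$, we get

$$-2\kappa\ge\langle y^{k-1}-y^k,v\rangle-4G\eta .$$

Since $4G\eta=\kappa$, this is the assertion. □

*Proof of Theorem 3.* Consider the following property of a run.

(R) For all open balls $U,V$ with rational centre and radius, and all integers $M\ge0$: if $x^k\in U$ infinitely often, then infinitely often $x^k\in U$ and $\xi^k,\dots,\xi^{k+M}\in V$.

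We first show that a bounded run with vanishing steps which satisfies (R) has only Clarke stationary cluster points. Suppose that a cluster point $x^*$ is not Clarke stationary, and take the data of Proposition 3. Choose $M$ with

$$(M+1)\kappa>2\|v\|\sup_k\|y^k\| .$$

Choose rational balls with $x^*\in U\subset B(x^*,\varepsilon/2)$ and $V\subset B(v,\eta)$. Since the steps vanish, (R) gives arbitrarily large $k$ such that Proposition 3 applies at each of $k,\dots,k+M$. Adding these inequalities yields $\langle y^{k+M}-y^{k-1},v\rangle\ge(M+1)\kappa$, contrary to the choice of $M$.

(i) It remains to show that (R) holds almost surely. Fix $U,V,M$ and $l\in\{0,\dots,M\}$. Put $k_j=l+j(M+1)$, and let $\mathcal G_j$ be the $\sigma$-field generated by the $\xi^i$ with $i<k_j$. The event

$$A_j=\{x^{k_j}\in U,\ \xi^{k_j},\dots,\xi^{k_j+M}\in V\}$$

belongs to $\mathcal G_{j+1}$, and

$$\mathbb P(A_j\mid\mathcal G_j)=\mathbb P(\xi^0\in V)^{M+1}\,\mathbf 1_{\{x^{k_j}\in U\}} .$$

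By Lévy's conditional Borel–Cantelli lemma, almost surely infinitely many $A_j$ occur whenever these conditional probabilities have infinite sum. If $x^k\in U$ infinitely often, the sum is infinite for some $l$. There are countably many choices of $(U,V,M,l)$, so (R) holds almost surely.

(ii) The first paragraph uses (R) only for balls $U$ containing $x^*$. If $x^k\to x^*$, the sweeping property gives (R) for these balls.

(iii) Let $(x^k,y^k,x^{k+1})\to(x,y,x')$ along a subsequence. Then $y\in\partial g(x)\cap\partial h(x)$ by Corollary 1, and $y\in\partial g(x')$ by closedness of the graph. The second bracket in (4) tends to zero, so $h(x')=h(x)+\langle y,x'-x\rangle$. Both $g$ and $h$ are therefore affine on $[x,x']$, which forces $x=x'$. □

Theorems 1 and 3 together give a deterministic statement.

**Corollary 2.** *Let $g$ and $h$ be definable, with $h$ finite and $g+h\succ\psi$ for a strictly convex $\psi\in\mathcal S(X)$. Let DCA use (9) with a sweeping sequence. If $\{x^k\}$ is bounded, it converges to a Clarke stationary point $x^*$, and $f(x^k)-f(x^*)=o(1/k)$.*

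**Remark 2.** Subgradients selected by a direction are also used in the escape procedure of [14]. Here no separate procedure is needed. The conclusion is weaker than the directional stationarity obtained by modified methods, but Example 5 shows that no choice of exact subgradients can guarantee that. Theorem 3 gives no rate.

## 6. Applications and examples

### 6.1. Two classes of d.c. programs

In both cases $g$ and $h$ are definable, $g_0\in\Gamma_0(X)$, and the DCA sequences are bounded.

*Least squares with a d.c. penalty.* Let $g(x)=\frac12\|Ax-b\|^2+g_0(x)$, with $A$ of any rank. Take $\psi(x)=\frac12\|Ax\|^2$ in Theorem 1(iii). Since $A^T$ is injective on the range of $A$, the fitted values $Ax^k$ converge and $\sum_k\|Ax^{k+1}-Ax^k\|<\infty$. No proximal term is required.

*A separable strictly convex term.* Let $g(x)=g_0(x)+\sum_i\omega_i(x_i)$, where each $\omega_i:\mathbb R\to\mathbb R$ is convex with $\omega_i''>0$ almost everywhere. Define $\psi_i$ by integrating $\min\{1,\omega_i''\}$ twice. Then $\omega_i-\psi_i$ is convex, and $\psi(x)=\sum_i\psi_i(x_i)$ is strictly convex with Lipschitz gradient. Hence $\{x^k\}$ converges.

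For example, take $g(x)=\|x\|_1+\sum_ix_i^4$ and $h(x)=\|Ax\|$ with $A\neq0$. All runs are bounded, so $\{x^k\}$ always converges. Yet neither component is differentiable, and $\rho(g)=\rho(h)=\rho(g^*)=\rho(h^*)=0$.

### 6.2. Sharpness of Theorems 1 and 2

**Example 1 (the exponents).** Let $g(x)=x^2/2+\chi_{[0,1]}(x)$ and $h(x)=g(x)-x^d/(d(d-1))$, with $d\ge3$ an integer. From $x^0=1/2$, DCA gives $x^{k+1}=x^k-(x^k)^{d-1}/(d-1)$. The increments of $(x^k)^{2-d}$ tend to $(d-2)/(d-1)$. Hence

$$f(x^k)-\beta\asymp k^{-1-2/(d-2)},\qquad\delta_k\asymp k^{-2-2/(d-2)} .$$

So no rate $O(k^{-1-\varepsilon})$ with $\varepsilon>0$, and no summability exponent below $1/2$, is valid for all semialgebraic data.

Next take $h(x)=g(x)-x/(N+2)$, $x^0=1$ and $y^k=x^k-1/(N+2)$. Then $\gamma_k=\frac12(N+2)^{-2}$ for $k\le N$, while $R_x,R_y\le1$ and the format does not depend on $N$. Thus the order $N^{-2}$ in (7) is optimal.

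**Example 2 (the constant).** We adapt the Chebyshev valley known for gradient trajectories (cf. [9]). Let $n,d\ge2$, let $T_d$ be the Chebyshev polynomial, and let $S$ be the closed ball of radius $3\sqrt n$ about $0$. Put

$$P(x)=x_1+K\sum_{i<n}\big(x_{i+1}-T_d(x_i)\big)^2,\qquad g=\frac L2\|\cdot\|^2+\chi_S,\qquad h=g-P .$$

For given $K$ and large $L$, the function $h$ is convex. Using one multiplier for $S$, and writing the gradient equations as one sum of squares, we see that both components have format $(2n+2,7d)$.

If $P(x)\le1$ and $x_1\ge-1$, then $x_1\le1$ and each residual $|x_{i+1}-T_d(x_i)|$ is at most $\sqrt{2/K}$. Fix $K$ so large that all such points satisfy $|x_i-T_{d^{i-1}}(x_1)|\le1/8$ for every $i$.

Start at $x^0=(1,\dots,1)$, where $P=1$. For large $L$, and as long as $x_1^k\ge-1$, DCA gives

$$x^{k+1}=x^k-\nabla P(x^k)/L,\qquad y^k=Lx^{k+1},\qquad\delta_k\ge\frac L2\|x^{k+1}-x^k\|^2 .$$

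The gradient of $P$ never vanishes: the equations $\partial_nP=\dots=\partial_2P=0$ force all residuals to be zero, and then $\partial_1P=1$. So there is a first index $q$ with $x_1^{q+1}<-1$.

The step lengths tend to zero uniformly as $L\to\infty$. For large $L$, the numbers $x_1^1,\dots,x_1^q$ therefore pass, in order, arbitrarily close to the $d^{n-1}+1$ points of $[-1,1]$ at which $T_{d^{n-1}}$ alternates between $1$ and $-1$. At these passages $x_n^k$ is alternately at least $3/4$ and at most $-3/4$. Hence

$$\sum_{0<k<q}\|x^{k+1}-x^k\|\ge\tfrac32d^{n-1}.$$

Since $R_x\le6\sqrt n$ and $R_y\le6\sqrt n\,L$, the constant in (6) is at least $d^{n-1}/(6\sqrt n)$. The form $D^{cm}$ is thus optimal up to the value of $c$.

**Example 3 (the KL property cannot be dropped).** Consider a planar path made of pieces $j=1,2,\dots$. Piece $j$ is a vertical segment of length $1$, alternately upward and downward, followed by a rightward segment of length $j^{-2}$. Let $x^k$ traverse piece $j$ in steps of length $\varepsilon_j=1/(36j^4)$. We claim that

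$$\sum_{k\le i<l}\|x^{i+1}-x^i\|^2\le\|x^l-x^k\|^2\qquad(k<l).\tag{10}$$

If the vertical steps involved come from at most one piece, all pairs of steps have nonnegative inner products, and (10) holds. Otherwise let $a<b$ be the first and last pieces contributing vertical steps. Only the pieces $\max\{a-1,1\},\dots,b$ are involved, and piece $j$ contributes at most $2\varepsilon_j$. Since $\varepsilon_b\le\varepsilon_a$, and $\varepsilon_{a-1}\le16\varepsilon_a$ for $a\ge2$, the left side of (10) is at most

$$36\sum_{a\le j<b}\varepsilon_j=\sum_{a\le j<b}j^{-4}\le\Big(\sum_{a\le j<b}j^{-2}\Big)^2\le\|x^l-x^k\|^2 .$$

Put $c_l=\frac12\sum_{i\ge l}\|x^{i+1}-x^i\|^2$ and

$$g=\tfrac12\|\cdot\|^2,\qquad h(x)=\sup_l\big\{\langle x,x^l\rangle-\tfrac12\|x^l\|^2-c_l\big\}.$$

Then $f(x)=\inf_l\{\frac12\|x-x^l\|^2+c_l\}$. By (10) and the monotonicity of $c_l$, at $x=x^k$ this infimum equals $c_k$ and is attained at $l=k+1$.

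So $\{x^k\}$ and $y^k=x^{k+1}$ are bounded DCA sequences. However, $\{x^k\}$ does not converge, $\sum_k\sqrt{\delta_k}=\infty$, and $f(x^k)-\beta=c_k\asymp k^{-3/5}$.

### 6.3. Sharpness of Theorem 3

**Example 4 (fixed choices fail).** Let $h(x)=|x|+x^2$, and let $H$ be any fixed selection of $\partial h$, as in [23, Section 4.2]. Choose $b\in\{-1,1\}$ with $bH(0)\ge0$, and put $g(x)=h(x)+bx+\chi_{[-1,1]}(x)$. Then $H(0)\in\partial g(0)$. So DCA with $y^k=H(x^k)$ never leaves $x^0=0$, although $f'(0)=b\ne0$.

**Example 5 (limiting stationarity can fail for every choice).** Write $x=(s,t)$. Let

$$w(t)=2t^2\cos(\pi\log_2|t|),\quad w(0)=0,\qquad\omega(s,t)=\sqrt{(s^2+t^4)/2}.$$

The function $\omega$ is convex, and $w'$ is Lipschitz with some constant $b$. Hence the functions

$$g=\omega+\frac{2b+9}2t^2+\chi_{[-2,2]^2},\qquad h=\omega+|s-w(t)|+\frac b2t^2$$

are convex. Put $x^k=((-1)^k4^{-k},2^{-k})$. We have

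$$\nabla\omega(x^k)=\big((-1)^k/2,\ 2^{-k}\big),\qquad w(2^{-k})=2(-1)^k4^{-k},\qquad w'(2^{-k})=4(-1)^k2^{-k}.$$

It follows that

$$\nabla h(x^k)=\big((-1)^{k+1}/2,\ (b+5)2^{-k}\big)=\nabla g(x^{k+1}).$$

The Hessian of $g$ at $x^{k+1}$ is positive definite. So $\{x^k\}$ is the only primal DCA sequence starting at $x^0$, and it converges to $0$.

Near $0$ we have $f=\frac{b+9}2t^2-|s-w(t)|$. This function has no Fréchet subgradient on the curve $s=w(t)$, and $|\partial f/\partial s|=1$ off that curve. The limit is therefore not limiting stationary. It is not directional stationary either, since $f'(0;(1,0))=-1$.

## Conclusion

For bounded sequences under the KL property, the convergence rates of the DCA values require neither strong convexity nor smoothness. The iterates themselves converge once $g+h$ is more convex than some strictly convex function with locally Lipschitz gradient. For semialgebraic data of fixed format and iterates of bounded diameter, the worst-case gap has exact order $1/N^2$. When $h$ is finite and $g+h$ is strictly convex, a random choice of exact subgradients almost surely turns criticality into Clarke stationarity on bounded runs.

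Two questions are not settled here: the best exponent $c$ in Theorem 2, and a quantitative form of Theorem 3.
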